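# Optimal Inertia: The Exact Saddle-Escaping Rate on Randomly Rotated Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive learning rates and adaptive inertia are meant to leave flat saddle points quickly while staying in flat minima. We determine how far any optimizer can go in this direction in a high-dimensional quadratic model. The Hessian has uniformly random eigenvectors, one negative eigenvalue $-\lambda$, and a regular bulk spectrum on an interval containing $\lambda$. Each step reveals one gradient, with fresh Gaussian noise whose covariance is the absolute value of the Hessian divided by a fixed batch size. In dimension $n\to\infty$, we prove that the optimal number of steps to leave a ball of radius $\sqrt n$, in a direction correlated with the negative curvature, is $(1+o(1))\log n/(2\Gamma_\star)$. Here $\Gamma_\star$ is the value of an extremal problem for analytic functions. The lower bound covers all adaptive, nonlinear and randomized optimizers. Momentum with a fixed scalar memory kernel comes arbitrarily close to it, so parameter-wise adaptivity cannot improve even the leading constant. For a spectral density of order $h^{a-1}$ on $[0,1]$, we find a phase transition as $\lambda\to0$: the rate $\Gamma_\star$ has order $\lambda^{1-a}$ for $a<1/2$, $\sqrt\lambda/\log^2(1/\lambda)$ for $a=1/2$, and $\sqrt\lambda$ for $a>1/2$. SGD and Heavy Ball with constant hyperparameters have rate $O(\lambda)$.

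## 1. Introduction

Xie et al. (2022) compare optimizers by how they escape saddle points and how they escape minima. In their model, the gradient noise has covariance $[H]^+/B$, where $[H]^+$ is the absolute value of the Hessian and $B$ is the batch size. SGD is slow at a saddle point whose negative eigenvalue $-\lambda$ is small. For an idealized Adam, and for their Adaptive Inertia method (Adai), they derive displacement terms that are approximately independent of $\lambda$. These calculations let the optimizer adapt to each eigenvector separately, whereas an actual optimizer must learn the eigenvectors from noisy gradients. Moreover, the covariance $[H]^+/B$ ignores the sign of the curvature, so amplifying the noise at a saddle point also amplifies it at a minimum. We ask what escape speed remains possible under both constraints.

Existing results give partial answers. Daneshmand et al. (2018) and Wang et al. (2020) bound the escape times of SGD and Momentum from above. Noisy power methods (Hardt & Price, 2014) can be accelerated to the rate $\sqrt\lambda$ when the noise shrinks with the eigengap (Xu et al., 2018; Aguié et al., 2026). Simchowitz et al. (2017, 2018) prove lower bounds against all algorithms, tight up to constants, for exact products with a deformed Wigner matrix. Yarotsky (2025) represents time-invariant linear methods by contours in the complex plane, and balances acceleration against noise in convex minimization. We use his representation. To our knowledge, no earlier work identifies the optimum over all algorithms when a nontrivial spectrum and fresh noise act together.

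This paper makes two contributions, both under Assumptions 1 and 2 below. **1)** We find the optimal escape time with its leading constant, for every fixed batch size, and show that time-invariant scalar momentum approaches it. The main step converts an arbitrary optimizer into a conformal map, using Schur's inequality and Hele-Shaw flow on a surface of nonpositive curvature. Under an additional multiplicity assumption, we also find the sharp trade-off between leaving the saddle point and staying in the corresponding minimum. **2)** For power-law spectra, we find the order of the optimal rate at flat saddle points (Table 1). A $\lambda$-independent rate is impossible. The noiseless order $\sqrt\lambda$ is attainable at a fixed batch size exactly when $a>1/2$.

**Table 1.** Escape rates as $\lambda\to0$, for a fixed batch size and spectral density $\asymp h^{a-1}$ on $[0,1]$. The limit $n\to\infty$ is taken first.

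| | $a<1/2$ | $a=1/2$ | $a>1/2$ |
|---|---|---|---|
| SGD and Heavy Ball, constant hyperparameters | $O(\lambda)$ | $O(\lambda)$ | $O(\lambda)$ |
| Best of all optimizers | $\Theta(\lambda^{1-a})$ | $\Theta\big(\sqrt\lambda/\log^2(1/\lambda)\big)$ | $\Theta(\sqrt\lambda)$ |

Section 2 defines the model and the rate $\Gamma_\star$. Section 3 gives the lower bounds, and Section 4 matches them. Section 5 treats flat saddle points. All proofs are in Appendix A.

## 2. Noisy Saddle Points and Momentum Kernels

### 2.1 Prerequisites

Fix an interval $E=[h_-,h_+]$ with $0\le h_-<h_+$, a probability measure $\rho$ on $E$, a positive $\lambda\in E$, and $B>0$. These stay fixed as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1 (A Minimum and a Saddle Point).** Let $A=Q\,\mathrm{diag}(h_1,\dots,h_n)Q^\top$, where $Q$ is a Haar orthogonal matrix and $h_1=\lambda$. Put $u=Qe_1$. The Hessian $H$ is either
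$$H_+=A\quad\text{or}\quad H_-=A-2\lambda uu^\top .$$
A query $\theta_t$ in the ball $\|\theta\|^2\le n$ returns
$$g_t=H\theta_t+(A/B)^{1/2}\xi_t ,$$
where the $\xi_t$ are independent standard Gaussian vectors.

Since $[H_\pm]^+=A$, this is the quadratic approximation and noise law of Xie et al. (2022), with random eigenvectors. Inside the ball, the mean squared displacement per parameter is at most one. Changing the radius to $r\sqrt n$ amounts to replacing $B$ by $Br^2$.

**Assumption 2 (Regular Spectrum).** Every interval $I\subset E$ satisfies $\rho(I)\ge c|I|^C$. All $h_i$ lie in $E$. The Wasserstein-1 distance between their empirical law and $\rho$ decays faster than every negative power of $\log n$.

An *optimizer* chooses $\theta_t$ as any measurable function of $g_1,\dots,g_{t-1}$ and an independent random seed. It may know $n$, $B$, $\lambda$ and all the $h_i$. It is not told $Q$, or which of the two Hessians it faces. This class includes Adam, Adai and full-matrix preconditioners estimated from past gradients.

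We write $\mathbb P_\pm$ for the law under $H_\pm$, including the randomness of $Q$. The escape time is
$$N=\min\{t:\|\theta_t\|^2>n\}.$$
An optimizer has *retention* $\ell$ if $\mathbb P_+(N\le t)\le te^{-\ell}$ for all $t$. Its mean escape time from the minimum is then at least $e^\ell/2$.

### 2.2 Momentum Kernels near Saddle Points

A *kernel* is a real power series $K(w)=\sum_{j\ge1}\kappa_jw^j$ that defines a meromorphic function on the unit disc $\mathbb D$. It gives the optimizer
$$\theta_t=-\sum_{j=1}^{t-1}\kappa_j\,g_{t-j}. \tag{1}$$
Put $\psi=-1/K$ and
$$F_s(w)=\frac{K(w)}{1+sK(w)}=\frac1{s-\psi(w)}=\sum_{j\ge1}f_j(s)w^j .$$
Along an eigenvector of $H$ with eigenvalue $s$, the iterate (1) is a centered Gaussian with variance
$$\frac{|s|}{B}\sum_{j<t}f_j(s)^2. \tag{2}$$

We call $K$ *stable* if $\psi(\mathbb D)$ does not meet $E$. Let $\langle\cdot\rangle$ denote the average over the unit circle. For a stable kernel, define
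$$U(s)=\int\frac{h\,d\rho(h)}{|s-h|^2},\qquad V(K)=\int h\sum_jf_j(h)^2\,d\rho(h)=\sup_{r<1}\big\langle U(\psi(rw))\big\rangle .$$
The last equality is Parseval's identity; compare Yarotsky (2025, Eq. 23). By (2), $V(K)/B$ is the limiting mean squared displacement per parameter at the minimum.

At the saddle point, growth is governed by the pole of $F_{-\lambda}$ nearest to zero. We therefore define
$$\Gamma(K)=\max\{\log(1/|w|): w\in\mathbb D,\ \psi(w)=-\lambda\},$$
with $\Gamma(K)=0$ if there is no such $w$, and
$$\Gamma_\star=\sup\{\Gamma(K): K\text{ stable},\ V(K)\le B\}. \tag{3}$$

**Proposition 1 (An Explicit Bound).** We have $0<\Gamma_\star\le\frac12\log\big(1+B/U(-\lambda)\big)$.

Heavy Ball uses $m_t=\beta_1m_{t-1}+\beta_3g_t$ and $\theta_{t+1}=\theta_t-\eta m_t$, with $0\le\beta_1<1$ and $\eta,\beta_3>0$. Its kernel is $\eta\beta_3w/((1-w)(1-\beta_1w))$. SGD is the case $\beta_1=0$.

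**Proposition 2 (Heavy Ball Escapes Slowly).** Suppose $\rho(\{0\})=0$. Every stable Heavy Ball kernel with $V(K)\le B$ has $\Gamma(K)\le2B\lambda$.

Both propositions are proved in Appendix A.1.

## 3. Analysis of General Optimizers

Definition (3) involves only linear, time-invariant methods that treat all parameters alike. Our main theorem shows that it also limits every other optimizer.

**Theorem 1 (No Optimizer Exceeds the Rate $\Gamma_\star$).** Suppose Assumptions 1 and 2 hold and $T\asymp\log n$. For every sequence of optimizers whose queries stay in the ball, and every $\varepsilon>0$,
$$\mathbb P_-\Big(\sum_{t\le T}(u^\top\theta_t)^2>e^{2(\Gamma_\star+\varepsilon)T}\Big)\to0 .$$

**The idea of the proof.** By rotation invariance, a run of any optimizer can be written as a linear recursion with a random triangular coefficient matrix $M$. Staying in the ball bounds the resolvent of $M$ on $E$. Fast escape requires a large resolvent at $-\lambda$.

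The eigenvalues of $M$ are all zero, so they reveal neither fact. A small rank-one perturbation, however, produces eigenvalues that trace a level curve of a polynomial. Schur's inequality bounds the integral of $U$ over this curve. The curve may have many components, while a kernel supplies a single contour. Hele-Shaw flow replaces the curve by one contour with the same growth and no more noise. Appendix A.2 gives the details.

**Leaving in an arbitrary direction.** An optimizer can always jump out of the ball at once, but it then abandons the minimum too. To quantify this trade-off, we use one more assumption.

**Assumption 3 (Multiplicity).** The value $\lambda$ occurs $n^{1-o(1)}$ times among the $h_i$.

This places no further restriction on $\rho$. For example, take quantiles of $\rho$ and reset $\lceil ne^{-\sqrt{\log n}}\rceil$ of them to $\lambda$.

**Theorem 2 (Lower Bounds on the Escape Time).** Suppose Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$ and any sequence of optimizers.

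(a) Early exits are almost orthogonal to the negative curvature:
$$\mathbb P_-\Big(N\le(1-\delta)\frac{\log n}{2\Gamma_\star}\ \text{ and }\ (u^\top\theta_N)^2\ge n^{-\delta/2}\|\theta_N\|^2\Big)\to0 .$$

(b) If Assumption 3 also holds and the optimizers have retention $\ell=\ell_n\in[\log n,n]$, then
$$\mathbb P_-\Big(N\le(1-\delta)\frac{\log(n\ell)}{4\Gamma_\star}\Big)\to0 .$$

The proof is in Appendix A.3. The two time bounds have the same leading term when $\ell\asymp n$.

## 4. Optimal Inertia

Both lower bounds are sharp.

**Theorem 3 (A Fixed Kernel Escapes Optimally).** Suppose Assumptions 1 and 2 hold. For each $\delta>0$, there are a stable kernel $K$ and a constant $\gamma>0$, independent of $n$, with the following properties.

(a) For large $n$, the optimizer (1) has retention $\gamma n$. With $\mathbb P_-$-probability tending to one,
$$N\le(1+\delta)\frac{\log n}{2\Gamma_\star}\qquad\text{and}\qquad(u^\top\theta_N)^2\ge\gamma\|\theta_N\|^2 .$$

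(b) Let $\log n\le\ell\le\gamma n$. Run (1), and jump out of the ball as soon as $\|\theta_t\|^2$ exceeds a suitable deterministic threshold $\vartheta_t$. For large $n$, this optimizer has retention $\ell$. With $\mathbb P_-$-probability tending to one,
$$N\le(1+\delta)\frac{\log(n\ell)}{4\Gamma_\star}.$$

The proof is in Appendix A.4. The kernel depends on $\rho$, $\lambda$, $B$ and $\delta$. It is anchored at the critical point, so it should be viewed as a local search for negative curvature.

**The shape of near-optimal kernels.** Give the complement of $E$ in the Riemann sphere the area density
$$\int_E|s-h|^{-4}\,\big(h\,d\rho(h)+\varepsilon\,dh\big),$$
and inject fluid at $-\lambda$. Once the fluid covers $\infty$, a Riemann map $\psi$ onto the wet region, with $\psi(0)=\infty$, gives a kernel $K=-1/\psi$. The proof of Theorem 1 uses only these kernels, so Theorem 2(a) holds with the supremum in (3) restricted to them. Theorem 3(a) then shows that the restricted supremum equals $\Gamma_\star$. Thus it suffices to optimize two scalars: $\varepsilon>0$ and the injected area.

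## 5. Analysis of Flat Saddle Points

We now let the negative eigenvalue approach a bulk that extends down to zero. This is the regime that motivates adaptive inertia.

**Theorem 4 (A Phase Transition in the Optimal Rate).** Let $E=[0,1]$ and $a>0$. Suppose the density of $\rho$ lies between two positive multiples of $h^{a-1}$. For fixed $B$, as $\lambda\to0$,
$$\Gamma_\star\asymp\begin{cases}\lambda^{1-a},&a<1/2,\\ \sqrt\lambda\,/\log^2(1/\lambda),&a=1/2,\\ \sqrt\lambda,&a>1/2.\end{cases}$$
The implied constants depend only on $\rho$ and $B$.

Appendix A.5 proves this with explicit kernels. For $a<1/2$, they are damped analogues of the corner methods of Yarotsky (2025).

For $a>1/2$, gradient noise costs only a constant factor, however small the fixed batch size is. For $a<1/2$, there are so many nearly flat directions that their accumulated noise limits every optimizer. As $a\to0$, the optimal exponent approaches the exponent one of Proposition 2. The critical value $a=1/2$ is the hard-edge exponent of a square Wishart matrix.

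## 6. Conclusion

On randomly rotated quadratics with a regular spectrum and Gaussian noise of covariance $[H]^+/B$, the best saddle-escaping rate of any optimizer is $\Gamma_\star$. For power-law spectra, it exceeds the Heavy Ball rate by a power of $1/\lambda$, but it still vanishes with $\lambda$. The curvature-independent displacement terms of Xie et al. (2022) therefore cannot extend to curvature-independent escape times in this model. All of the available improvement can be obtained by changing how momentum weights past gradients.

The lower bounds do not cover Hessians aligned with the coordinate axes, access to loss values, or several gradient evaluations on one minibatch.

## Appendix A. Proofs

We repeatedly use *dilation*, which replaces $K(w)$ by $K(rw)$ with $r<1$. It preserves stability and multiplies $f_j$ by $r^j$, so it multiplies $V$ by at most $r^2$. It lowers $\Gamma$ by at most $\log(1/r)$.

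### A.1 Proof of Propositions 1 and 2

Suppose $K$ is stable, $V(K)\le B$ and $\psi(w_0)=-\lambda$. Then $F_h(w_0)=1/(h+\lambda)$, and Cauchy–Schwarz gives
$$\frac1{(h+\lambda)^2}\le\frac{|w_0|^2}{1-|w_0|^2}\sum_jf_j(h)^2 .$$
Integrating against $h\,d\rho$ gives $|w_0|^{-2}\le1+B/U(-\lambda)$, which is the upper bound in Proposition 1. For positivity, apply Lemma 1 below to $q(s)=(h_+-s)/(h_++\lambda/2)$ with $T'$ large.

For Heavy Ball, put $\eta'=\eta\beta_3$ and $\eta_e=\eta'/(1-\beta_1)$. Then
$$F_h(w)=\frac{\eta'w}{1-(1+\beta_1-\eta'h)w+\beta_1w^2}.$$
Stability implies $\eta'h\le2(1+\beta_1)$ on $E$. For $h>0$, the variance formula for a second-order autoregression gives
$$h\sum_jf_j(h)^2=\frac{\eta_e}{2-\eta'h/(1+\beta_1)}\ge\frac{\eta_e}2 .$$
Hence $\eta_e\le2B$. The number $x=e^{\Gamma(K)}>1$ solves $(x-1)(1-\beta_1/x)=\eta'\lambda$. Therefore $\Gamma(K)\le x-1\le\eta_e\lambda\le2B\lambda$. ∎

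### A.2 Proof of Theorem 1

We need the following published result.

**Hele-Shaw theorem (Hedenmalm & Shimorin, 2002).** *Let $X$ be a complete, simply connected, real-analytic Riemannian surface of nonpositive curvature, with area measure $\alpha$. Let $\zeta\in X$. The Hele-Shaw domains $D_t$, $t>0$, which are canonically determined by $X$ and $\zeta$, have the form $D_t=\Phi(\{|z|^2<t\})$ for a diffeomorphism $\Phi:\mathbb C\to X$ with $\Phi(0)=\zeta$. Every bounded harmonic function $f$ on $D_t$ satisfies $\int_{D_t}f\,d\alpha=tf(\zeta)$.*

It follows that
$$\int_{D_t}f\,d\alpha\ge tf(\zeta) \tag{4}$$
whenever $f$ is continuous on $\overline{D_t}$ and subharmonic inside. Indeed, $I(\tau)=\int_{D_\tau}f\,d\alpha$ is Lipschitz, because $\alpha(D_\tau)=\tau$. Let $f_\tau$ be the harmonic extension of $f|_{\partial D_\tau}$. Its integral over $D_\tau\setminus D_{\tau'}$ is $(\tau-\tau')f_\tau(\zeta)$, and $f-f_\tau\to0$ uniformly on this ring as $\tau'\uparrow\tau$. So the left derivative of $I$ at $\tau$ is $f_\tau(\zeta)\ge f(\zeta)$, which proves (4).

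We now prove five lemmas. The first two are the analytic core of the argument.

**Lemma 1 (From Polynomials to Kernels).** Let $q$ be a polynomial with $|q|<1$ on $E$ and $|q(-\lambda)|>1$. Let $\mu=\frac1{2\pi}\Delta\log^+|q|$ on $\mathbb C$. If
$$T'>\max\Big\{\deg q,\ \frac1B\int U\,d\mu\Big\},$$
then some stable kernel has $V(K)\le B$ and $\Gamma(K)=\log|q(-\lambda)|/T'$.

*Proof.* **Step 1: the surface.** Put $d\nu=h\,d\rho+\varepsilon\,dh$ on $E$, and $U_\varepsilon(s)=\int|s-h|^{-2}d\nu(h)$. The support of $\mu$ is compact and disjoint from $E$. We can therefore fix $\varepsilon>0$ with $\int U_\varepsilon\,d\mu\le BT'$.

The surface $X=(\mathbb C\cup\{\infty\})\setminus E$ is simply connected. Give it the metric $\omega(s)|ds|^2$, where
$$\omega=\frac1{2\pi}\Delta U_\varepsilon=\frac2\pi\int|s-h|^{-4}\,d\nu(h).$$
In the coordinate $\sigma=1/s$, the density is $\frac2\pi\int|1-h\sigma|^{-4}d\nu$. So the metric is positive and real-analytic at $\infty$ as well.

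An integral of squared moduli of holomorphic functions has a subharmonic logarithm, so the curvature is nonpositive. Near $E$, we have $\omega\ge c\varepsilon\,\mathrm{dist}(s,E)^{-3}$, so the metric is complete. The Hele-Shaw theorem thus applies with $\zeta=-\lambda$. Complex conjugation is an isometry fixing $\zeta$, so it preserves each $D_t$.

**Step 2: matching the growth.** Put $v=\log^+|q|/T'$. Write $G_D$ for the Green function of a domain $D$, normalized to have a logarithmic pole with coefficient one. The maximum principle gives $v\le(\deg q/T')\,G_X(\cdot,\infty)$. Hence
$$0<v(\zeta)<G_X(\zeta,\infty).$$

Let $t_0$ be the time at which $\infty\in\partial D_{t_0}$. By the Carathéodory kernel theorem, the normalized Riemann maps onto $D_t$ centered at $\zeta$ vary continuously with $t$. So $G_{D_t}(\zeta,\infty)$ is continuous for $t>t_0$. It tends to $0$ as $t\downarrow t_0$, since otherwise the preimages of $\infty$ would accumulate inside $\mathbb D$ and give $\infty\in D_{t_0}$. It tends to $G_X(\zeta,\infty)$ as $t\to\infty$.

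We can thus choose $D=D_t$ such that $G=G_D(\cdot,\infty)$ satisfies $G(\zeta)=v(\zeta)$. Extend $G$ by zero outside $D$.

**Step 3: comparing the noise.** The function $v-G$ is subharmonic on $D\setminus\{\infty\}$. It tends to $-\infty$ at $\infty$, because $T'>\deg q$. Apply (4) to $\max(v-G,-k)$ and let $k\to\infty$. Since $v\ge0$, we obtain
$$\int_XG\,d\alpha\le\int_Dv\,d\alpha\le\int_Xv\,d\alpha. \tag{5}$$

Let $\mu_D$ be the harmonic measure of $D$ seen from $\infty$. Both $G$ and $v$ have compact support in $X$, and as distributions on $X$,
$$\frac{\Delta G}{2\pi}=\mu_D-\delta_\infty,\qquad\frac{\Delta v}{2\pi}=\frac{\mu-(\deg q)\,\delta_\infty}{T'} .$$
Pair these identities with $U_\varepsilon$, which is smooth on $X$ and vanishes at $\infty$. Then (5) becomes
$$\int U_\varepsilon\,d\mu_D\le\frac1{T'}\int U_\varepsilon\,d\mu\le B .$$

Let $\psi:\mathbb D\to D$ be a Riemann map that commutes with conjugation and has $\psi(0)=\infty$. It extends continuously to the closed disc. Then $K=-1/\psi$ is a stable kernel, with $V(K)=\int U\,d\mu_D\le B$ and $\Gamma(K)=G(\zeta)=v(\zeta)$. ∎

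The next proof starts with a standard rank-one perturbation from the theory of pseudospectra (Trefethen & Embree, 2005).

**Lemma 2 (Resolvent Growth).** Let $M$ be a real, strictly lower triangular $T\times T$ matrix, and put $R(s)=(I+sM)^{-1}$. Suppose that, for some $L\ge1$,
$$\sup_{h\in E}\|R(h)\|\le L,\qquad\int h\,\|R(h)M\|_F^2\,d\rho(h)\le W .$$
Then
$$\log\|R(-\lambda)\|\le\Gamma_\star\max\Big\{T,\frac{(\sqrt W+1)^2}B\Big\}+\log\frac{2L^2(1+h_+)}\lambda .$$

*Proof.* Choose real unit vectors $x,y$ with $y^\top R(-\lambda)x=\|R(-\lambda)\|$. Put
$$\beta=\frac1{2L^2(1+h_+)},\qquad q(s)=\beta s\,y^\top R(s)x .$$
Since $M^T=0$ (the $T$-th power), $q$ is a polynomial of degree at most $T$. Also $|q|\le1/2$ on $E$, and $|q(-\lambda)|=\beta\lambda\|R(-\lambda)\|$. If $|q(-\lambda)|\le1$, the claim follows. Assume otherwise.

Let $M_\phi=M+\beta e^{i\phi}xy^\top$. The rank-one determinant and inverse formulas give
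$$\det(I+sM_\phi)=1+e^{i\phi}q(s),$$
$$(I+hM_\phi)^{-1}M_\phi-R(h)M=\frac{\beta e^{i\phi}R(h)xy^\top R(h)}{1+e^{i\phi}q(h)} .$$
For $h\in E$, the last matrix has Frobenius norm at most $1/(1+h_+)$.

Let $s_j(\phi)$ be the roots of $1+e^{i\phi}q$, with multiplicity. The nonzero eigenvalues of $(I+hM_\phi)^{-1}M_\phi$ are $1/(h-s_j(\phi))$. Schur's inequality bounds the sum of their squared moduli by the squared Frobenius norm. Integrating against $h\,d\rho$ and using the triangle inequality gives
$$\sum_jU(s_j(\phi))\le(\sqrt W+1)^2 .$$

By Jensen's formula, $\log^+|q|$ is the average of $\log|1+e^{i\phi}q|$ over $\phi$. Hence the measure $\mu$ of Lemma 1 is the average of $\sum_j\delta_{s_j(\phi)}$, and $\int U\,d\mu\le(\sqrt W+1)^2$. Lemma 1 now gives $\log|q(-\lambda)|\le T'\Gamma_\star$ for every $T'>\max\{T,(\sqrt W+1)^2/B\}$. Taking the infimum over $T'$ proves the claim. ∎

In the remaining lemmas, $T\asymp\log n$.

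**Lemma 3 (Polynomials on the Spectrum).** Uniformly over polynomials $f$ of degree at most $2T$ that are nonnegative on $E$,
$$\max_Ef\le T^C\int hf\,d\rho,\qquad\frac1n\sum_{i\ge2}f(h_i)=(1+o(1))\int f\,d\rho .$$

*Proof.* Markov's polynomial inequality gives $|f'|\le8T^2\max_Ef/|E|$ on $E$. So $f\ge\frac12\max_Ef$ on an interval $I\subset E$ of length $|E|/(16T^2)$. On the right half of $I$, we have $h\ge|I|/2$. The lower bound on $\rho$ in Assumption 2 now gives the first claim.

Let $\epsilon_n$ be the Wasserstein distance in Assumption 2. The error in the second claim is at most $(CT^2\epsilon_n+1/n)\max_Ef$. By the first claim, this is $o(1)\int f\,d\rho$. ∎

The next lemma uses the usual conditioning argument for Haar matrices (Rangan et al., 2019). It is a noisy counterpart of the block Krylov reductions of Chewi et al. (2023) and Bakshi & Narayanan (2023).

**Lemma 4 (Linear Representation).** Put $x_t=Q^\top\theta_t$ and $y_t=Q^\top g_t$. Let $d_1=-\lambda$, and $d_i=h_i$ for $i\ge2$. The $\mathbb P_-$-law of $(x_t,y_t)_{t\le T}$ can be realized together with independent standard Gaussian vectors $z_t,\tilde z_t\in\mathbb R^n$ so that
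$$y_{t,i}=d_ix_{t,i}+\sqrt{h_i/B}\,z_{t,i},\qquad x_t\in\mathrm{span}(y_1,\dots,y_{t-1},\tilde z_1,\dots,\tilde z_t).$$

*Proof.* Condition on the seed. The vectors $z_t=Q^\top\xi_t$ are standard Gaussian and independent of $Q$. At step $t$, reveal $x_t=Q^\top\theta_t$, then $z_t$, and then $g_t=Qy_t$. Each application of $Q$ or $Q^\top$ is to a vector that is already known. By induction, $Q$ is conditionally uniform among the orthogonal matrices that satisfy the revealed constraints.

Let $\mathcal V=\mathrm{span}\{x_k,y_k:k<t\}$, which has dimension less than $n$. Given the past, the projection of $x_t$ onto $\mathcal V$ is determined. Its projection onto $\mathcal V^\perp$ has a determined length and a uniform direction. Generate that direction by projecting a fresh Gaussian vector $\tilde z_t$ onto $\mathcal V^\perp$. The span property follows by induction. ∎

The coefficients in this representation depend on the noise. We therefore need a bound that holds for all coefficients at once.

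**Lemma 5 (Noise Cannot Be Cancelled).** With probability tending to one, the following holds simultaneously for all real polynomials $p_k,\tilde p_k$, $k\le T$, of degree less than $T$:
$$\sum_{i\ge2}\Big(\sum_k\big[\sqrt{h_i}\,p_k(h_i)z_{k,i}+\tilde p_k(h_i)\tilde z_{k,i}\big]\Big)^2\ge(1-o(1))\,n\sum_k\int(hp_k^2+\tilde p_k^2)\,d\rho .$$

*Proof.* Expand the $p_k$ in an orthonormal basis for the squared norm $\sum_{i\ge2}h_ip(h_i)^2$. Expand the $\tilde p_k$ in one for $\sum_{i\ge2}p(h_i)^2$. By Lemma 3, both norms are nondegenerate for large $n$, and every basis polynomial has $\max_Ep^2\le T^C/n$.

In these coordinates, the left side is the quadratic form of $\sum_{i\ge2}a_ia_i^\top$. Here the $a_i\in\mathbb R^{2T^2}$ are independent centered Gaussian vectors, with $\sum_i\mathbb E\,a_ia_i^\top=I$ and $\mathbb E\|a_i\|^2\le T^C/n$. Thus
$$\mathbb E\Big\|\sum_ia_ia_i^\top-I\Big\|_F^2\le\sum_i\mathbb E\|a_i\|^4\le\frac{T^C}n\to0 .$$
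So the smallest eigenvalue of $\sum_ia_ia_i^\top$ is $1-o(1)$ with probability tending to one. Lemma 3 converts the two empirical norms into the stated integrals. ∎

*Proof of Theorem 1.* By Lemma 4, there are a strictly lower triangular matrix $M$ and a matrix $J$ such that
$$x_t=-\sum_kM_{tk}y_k+\sum_kJ_{tk}\tilde z_k .$$
Let $X_i,Z_i,\tilde Z_i\in\mathbb R^T$ collect the $i$-th coordinates of $x_t,z_t,\tilde z_t$ over time. With $R(s)=(I+sM)^{-1}$, we have
$$X_i=R(d_i)\big(J\tilde Z_i-\sqrt{h_i/B}\,MZ_i\big). \tag{6}$$

The entries of $R(h)M$ and $R(h)J$ are polynomials in $h$ of degree less than $T$. Apply Lemma 5 to each row of (6), and use $\sum_t\|x_t\|^2\le nT$. With probability tending to one,
$$\int\Big(\frac hB\|R(h)M\|_F^2+\|R(h)J\|_F^2\Big)d\rho\le(1+o(1))T .$$
By Lemma 3, $R(h)M$ and $R(h)J$ have norm at most $T^C$ throughout $E$. The same then holds for $R(h)=I-hR(h)M$. Lemma 2, with $W=(1+o(1))BT$, gives
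$$\|R(-\lambda)\|\le e^{(\Gamma_\star+o(1))T}.$$

Finally, $R(-\lambda)=(2R(-\lambda)-I)R(\lambda)$, and $\lambda\in E$. So (6) yields
$$\|X_1\|\le T^C\big(2\|R(-\lambda)\|+1\big)\big(\|Z_1\|+\|\tilde Z_1\|\big).$$
The last factor is at most $T$ with probability tending to one. Since $\|X_1\|^2=\sum_t(u^\top\theta_t)^2$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Modify the optimizer so that it queries $\sqrt n\,\theta_N/\|\theta_N\|$ at time $N$ and zero afterwards. Theorem 1 applies to these queries, which we again call $\theta_t$. The original time $N$ is still a function of the seed and the observed gradients. In each part, let $T$ be the integer part of the stated time bound, and put $S_t(u)=\sum_{k\le t}(u^\top\theta_k)^2$.

**Part (a).** On the event in question, $S_T(u)\ge n^{1-\delta/2}$. This exceeds $e^{2(\Gamma_\star+\varepsilon)T}$ when $\varepsilon$ is small. Theorem 1 gives the claim.

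**Part (b).** We use a truncated second moment, following Simchowitz et al. (2017). Let $m$ be the multiplicity of $\lambda$. Put $b=4\lambda B$ and $S=\sqrt{m\ell}/b$. Since $S=(n\ell)^{1/2-o(1)}$, Theorem 1 gives
$$\mathbb P_-(S_T(u)>S)\to0. \tag{7}$$

Condition on $A$, and let $\Pi$ project onto its $\lambda$-eigenspace. The vector $u$ is uniform on the unit sphere of that space. Put $\chi_t=\sqrt{B/\lambda}\,\Pi(g_t-A\theta_t)$. Given the past, $\chi_t$ is a standard Gaussian on the eigenspace under $\mathbb P_+$. Under $\mathbb P_-$ and given $u$, its mean is shifted by $-\sqrt b\,(u^\top\theta_t)u$. The other components of $g_t$ have the same conditional law in both cases.

Define the predictable coefficients $r_t(u)=(u^\top\theta_t)\mathbf 1\{S_t(u)\le S\}$, and put
$$\Lambda_u=\exp\Big(-\sum_{t\le T}\Big[\sqrt b\,r_t(u)\,u^\top\chi_t+\frac b2r_t(u)^2\Big]\Big).$$
On $\{S_T(u)\le S\}$, this is the likelihood ratio of the saddle point to the minimum. Also, $\sum_tr_t(u)^2\le S$ always.

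The product $\Lambda_u\Lambda_{u'}$ equals a $\mathbb P_+$-martingale of mean one, evaluated at time $T$, multiplied by
$$\exp\Big(b\,u^\top u'\sum_tr_t(u)r_t(u')\Big)\le\exp\big(bS\,|u^\top u'|\big).$$
Independent uniform unit vectors in $\mathbb R^m$ satisfy $\mathbb E\,e^{x\,u^\top u'}\le e^{x^2/(2m)}$ for all real $x$. Hence the average $\bar\Lambda$ of $\Lambda_u$ over $u$ has $\mathbb E_+\bar\Lambda^2\le2e^{\ell/2}$.

Average over $A$ and apply Cauchy–Schwarz:
$$\mathbb P_-(N\le T,\ S_T(u)\le S)\le\mathbb E_+\big[\mathbf 1\{N\le T\}\bar\Lambda\big]\le\big(2Te^{-\ell/2}\big)^{1/2}\to0 .$$
Together with (7), this proves the claim. ∎

### A.4 Proof of Theorem 3

Choose a stable kernel with $V(K)\le B$ and $\Gamma(K)>\Gamma_\star/(1+\delta)$. Dilate it slightly, keeping the second inequality. Now $V(K)<B$, and $\psi$ stays away from $E$ on a closed disc of radius greater than one. Thus $f_j(h)$ decays geometrically in $j$, uniformly on $E$.

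We analyze the linear recursion for all times, since it agrees with the optimizer until exit. Put $x_t=Q^\top\theta_t$ and $\Sigma_t=\sum_{i\ge2}x_{t,i}^2$.

**Step 1: the bulk.** The law of $\Sigma_t$ is the same under both Hessians. Its summands are squares of independent centered Gaussians with uniformly bounded variances. By (2) and Assumption 2, there is $\gamma_0>0$ such that $\mathbb E\Sigma_t\le(1-2\gamma_0)n$ for all $t$ and all large $n$.

Bernstein's inequality and the Gaussian tail bound give a constant $C_1$ such that, for $1\le\ell\le n$,
$$\mathbb P_\pm\big(|\Sigma_t-\mathbb E\Sigma_t|>C_1\sqrt{n\ell}\big)\le\tfrac12e^{-\ell},\qquad\mathbb P_+\big(x_{t,1}^2>C_1\sqrt{n\ell}\big)\le\tfrac12e^{-\ell}. \tag{8}$$
Choose $\gamma\le\gamma_0$ with $2C_1\sqrt\gamma\le\gamma_0$. For $\ell\le\gamma n$, set
$$\vartheta_t=\mathbb E\Sigma_t+2C_1\sqrt{n\ell}\le(1-\gamma_0)n .$$
Then $\mathbb P_+(\|\theta_t\|^2>\vartheta_t)\le e^{-\ell}$. A union bound proves both retention claims.

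**Step 2: the escape direction.** The function $F_{-\lambda}$ has finitely many poles of smallest modulus $e^{-\Gamma(K)}$. Multiply it by a polynomial $p$ that leaves exactly one of them, $w_0$, as a simple pole. The Taylor coefficients of the product are asymptotic to a nonzero multiple of $w_0^{-j}$. Each is a fixed linear combination of $\deg p+1$ consecutive coefficients of $F_{-\lambda}$. So (2) gives, under $\mathbb P_-$ and for large $T$,
$$\mathrm{Var}(x_{T,1})\ge ce^{2\Gamma(K)T}. \tag{9}$$

**Step 3: the exit.** For (b), let $T$ be the integer part of the stated bound. The variance in (9) is at least $c(n\ell)^{1/2+c}$. Since $x_{T,1}$ is Gaussian, $x_{T,1}^2>3C_1\sqrt{n\ell}$ with probability tending to one. By (8), the threshold has then been crossed by time $T$, again with probability tending to one.

For (a), the same argument with $T=\lfloor(1+\delta)\log n/(2\Gamma_\star)\rfloor$ gives $x_{T,1}^2>n$, and hence $N\le T$. By (8) with $\ell=\gamma n$, we also have $\Sigma_t\le(1-\gamma_0)n$ for all $t\le T$, with probability tending to one. Since $\|\theta_N\|^2>n$, it follows that $x_{N,1}^2\ge\gamma_0\|\theta_N\|^2$. ∎

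### A.5 Proof of Theorem 4

For $E=[0,1]$, a kernel is stable exactly when it is holomorphic on $\mathbb D$ and omits $(-\infty,-1]$. Equivalently, for a holomorphic function $Y$,
$$K=Y^2-1,\qquad\operatorname{Re}Y>0,\qquad Y(0)=1 .$$
The equation $\psi(w_0)=-\lambda$ becomes $Y(w_0)=Y_\lambda$, where $Y_\lambda=\sqrt{1+1/\lambda}\le2/\sqrt\lambda$. All constants below are independent of $\lambda$.

**Step 1: upper bounds on the rate.** The Schwarz lemma, applied to $(Y-1)/(Y+1)$, gives
$$\Gamma_\star\le\log\frac{Y_\lambda+1}{Y_\lambda-1}=2\operatorname{arsinh}\sqrt\lambda\le2\sqrt\lambda. \tag{10}$$
Restricting the integral defining $U$ to $[0,\lambda]$ gives $U(-\lambda)\ge c\lambda^{a-1}$. So Proposition 1 yields $\Gamma_\star\le C\lambda^{1-a}$. This settles the upper bounds for $a\ne1/2$.

Let $a=1/2$ and $V(K)\le B$. By dilation, we may assume that $Y$ is holomorphic with positive real part on the closed disc. The measure $h\,d\rho$ dominates a multiple of the semicircle law $\rho_{\rm sc}$ on $[0,1]$.

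Put $z=(Y-1)/(Y+1)$, so that $2-4\psi=z+1/z$. The Stieltjes transform of the semicircle law on $[-2,2]$ equals $z$ at the point $z+1/z$. Taking imaginary parts, and extending to real $z$ by continuity, gives
$$\int\frac{d\rho_{\rm sc}(h)}{|\psi-h|^2}=\frac{16|z|^2}{1-|z|^2}=\frac{4|Y-1|^2}{\operatorname{Re}Y}\ge4\Big(\frac1{\operatorname{Re}(1/Y)}-2\Big).$$
Hence $\langle1/\operatorname{Re}(1/Y)\rangle\le C$.

Let $P$ be the Poisson kernel at $w_0$, and put $d=1-|w_0|$. By Cauchy–Schwarz,
$$\big\langle\sqrt P\big\rangle^2\le\big\langle P\operatorname{Re}(1/Y)\big\rangle\,\big\langle1/\operatorname{Re}(1/Y)\big\rangle\le\frac C{Y_\lambda}\le C\sqrt\lambda .$$
At angular distance $\phi$ from $w_0$, we have $P\ge d/(d+\phi)^2$. So the left side is at least $c\,d\log^2(1/d)$. By (10), $d\le2\sqrt\lambda$. For small $\lambda$, we conclude that
$$\log(1/|w_0|)\le2d\le C\sqrt\lambda/\log^2(1/\lambda).$$

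**Step 2: a noise estimate.** Suppose $a<1$ and $\operatorname{Re}Y\ge1/2$. Then $|Y-1|\le|Y|$ and $|Y+1|\le3|Y|$. The substitution $h=t/(1+t)$ gives
$$U(\psi)\le C|Y^2-1|^2\int_0^\infty\frac{t^a\,dt}{|1+tY^2|^2}=\frac{C|Y^2-1|^2}{|Y|^{2+2a}}\int_0^\infty\frac{t^a\,dt}{(1-t)^2+4t\cos^2(\arg Y)} .$$
The last integral is at most $C/\cos(\arg Y)$, as one sees by separating $[1/2,2]$ from its complement. Therefore
$$U(\psi)\le C\,\frac{|Y-1|^2\,|Y|^{1-2a}}{\operatorname{Re}Y}. \tag{11}$$
This uses only the upper bound on the density. When $a>1/2$, we may therefore replace $a$ by $\min(a,3/4)$.

**Step 3: explicit kernels.** Take
$$Y(w)=1+m\big(y(v)-y(1)\big),\qquad v=1-(1-d)w,$$
with $0<d\le1/2$ and $0<m\,y(1)\le1/2$. In each case below, $y$ is holomorphic on $|v-1|<1$ and real on the real axis. It also has positive real part and modulus bounded away from zero. Consequently,
$$\operatorname{Re}Y\ge\tfrac12+m\operatorname{Re}y(v),\qquad|Y-1|\le Cm|y(v)| .$$

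On the circle $w=e^{i\phi}$, $|\phi|\le\pi$, we have $|v|\asymp d+|\phi|$. At $w=1-d$, we have $v\in[d,2d]$. If $Y(1-d)\ge2/\sqrt\lambda$, the intermediate value theorem gives $\Gamma(K)\ge d$. It remains to arrange this together with $V(K)\le B$.

*Case $a>1/2$.* Choose $b\in(2-2a,1)$ and $y=v^{-1}+v^{-b}$. Then $|y|\le C/|v|$ and $\operatorname{Re}y\ge c|v|^{-b}$. By (11),
$$U(\psi)\le C\frac{|Y-1|^{3-2a}}{\operatorname{Re}Y}\le Cm^{2-2a}|v|^{b-3+2a}.$$
The exponent of $|v|$ exceeds $-1$, so $V(K)\le Cm^{2-2a}$ uniformly in $d$. Fix $m$ small enough that $V(K)\le B$, and take $d=m\sqrt\lambda/4$. Then $Y(1-d)\ge m/(2d)=2/\sqrt\lambda$.

*Case $a=1/2$.* Choose $y=1/(v\log(e^3/v))$. With $\varphi=\arg v\in(-\pi/2,\pi/2)$,
$$\operatorname{Re}(1/y)=|v|\big(\cos\varphi\,\log(e^3/|v|)+\varphi\sin\varphi\big)\ge|v| .$$
Thus $\operatorname{Re}y\ge|v||y|^2$. By (11), $U(\psi)\le Cm/|v|$, and so $V(K)\le Cm\log(1/d)$. Take
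$$m=\frac{c_0}{\log(1/\lambda)},\qquad d=\frac{c_0\sqrt\lambda}{4\log^2(1/\lambda)} .$$
For small $\lambda$, we have $\log(e^3/d)\le\log(1/\lambda)$. A small fixed $c_0$ then gives $V(K)\le B$, while
$$Y(1-d)\ge\frac m{2d\log(e^3/d)}\ge\frac2{\sqrt\lambda}.$$

*Case $a<1/2$.* Choose $b\in(1/(2-2a),1)$ and $y=v^{-b}$. Then $|\arg Y|\le b\pi/2$, so $\operatorname{Re}Y\ge c|Y|$. By (11),
$$U(\psi)\le C|Y-1|^{2-2a},\qquad V(K)\le Cm^{2-2a}d^{\,1-b(2-2a)} .$$
Take $m=2(2d)^b/\sqrt\lambda$. Then $Y(1-d)\ge2/\sqrt\lambda$ and $V(K)\le Cd\lambda^{a-1}$. The choice $d=c_0\lambda^{1-a}$, with a small fixed $c_0$, gives $V(K)\le B$. Finally, $b(1-a)>1/2$ implies $m\to0$, so the requirement $m\,y(1)\le1/2$ holds for small $\lambda$.

In each case, $\Gamma_\star\ge d$ matches the bound of Step 1. ∎
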